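# Metric-Private Histograms With One Shuffled Message

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric privacy, called geo-indistinguishability when the data are locations, makes nearby values hard to tell apart. Athanasiou, Chatzikokolakis and Palamidessi combined it with a shuffler to compute sums. Their protocols send many messages per user, since shuffling one noisy value leaves outliers exposed. They measure privacy twice: by $\varepsilon_S$ when the shuffler is trusted, and by $\varepsilon_L$ when it is compromised.

We ask how accurate a histogram of locations can be if each user sends one message and both guarantees must hold. We determine the optimal worst-case earth mover's error, up to constant factors, on a cube of any fixed dimension $d\ge2$. We assume a common randomizer with private coins, $\delta\le n^{-2}$ for $n$ users, a cube of side at least $1/\varepsilon_S$, and on average at least one user per cell of side $1/\varepsilon_S$ ($\ln^2n$ users in the plane).

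Let $r_c$ be the optimal error of a trusted curator. The answer is $\sqrt{r_c/\varepsilon_L}$, the geometric mean of $r_c$ and the radius that stays protected after a compromise. As $\varepsilon_L$ grows from $\varepsilon_S$, this holds until the error reaches $r_c\ln^{1/(2d+2)}(1/\delta)$, and then the error stops improving. In the plane, with fixed $\varepsilon_S$ and $\delta=n^{-2}$, one shuffled message thus lowers the error from $n^{-1/6}$ to within a factor $(\ln n)^{1/6}$ of the central rate $n^{-1/3}$.

**Keywords:** Metric Privacy, Shuffle Model, Geo-indistinguishability, Histograms, Earth Mover's Distance

## 1 Introduction

Differential privacy (DP) [12] limits how much the output of an analysis can depend on one person. In the central model a trusted curator adds the noise. In the local model each user adds it, at a large cost in accuracy. The shuffle model [10] lies between them: users randomize their own data, and a shuffler hides who sent which message.

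For locations, one often wants to hide a street while tolerating that the city is revealed. Metric privacy [9, 3] expresses this by letting the privacy loss grow with distance. A level $\varepsilon$ protects a radius of about $1/\varepsilon$.

Athanasiou, Chatzikokolakis and Palamidessi [4] studied metric privacy in the shuffle model. They argue that shuffling the geometric mechanism directly gives no appreciable boost, and they compute sums with long unary encodings instead. They also compare protocols by the privacy that remains if the shuffler is compromised. Histograms are left as future work.

These observations suggest a question. Suppose that each user sends a single message, that the shuffled messages must have privacy $\varepsilon_S$, and that each message alone must have privacy $\varepsilon_L$. How well can the analyst reconstruct where the users are?

One message turns out to be nearly as good as a curator, but the message must be chosen differently from the usual noisy location. In the optimal protocol a random subset of the users report, and they do so with high precision. About as many send decoys, and the others send a blank. Each report contains a noisy location and one bit about a random wave, which lets the analyst resolve details finer than the location noise. We also prove that precise reports have to be rare in every one-message protocol.

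### 1.1 Contributions

The bounds below hold for the protocols of Section 2.2 under Assumption 1, with constants depending only on the dimension.

- We prove that subsampling and decoys amplify metric privacy under the strong definition of [4]. There any number of users may move, and $\delta$ does not grow with the distance (Section 3.1).
- We propose the one-message protocol *Wave-Shuffle* and bound its error (Sections 3.2 and 3.3).
- We prove lower bounds for arbitrary randomizers and analysts, with no limit on the message size (Section 4).
- These bounds match, which determines the trade-off between $\varepsilon_S$, $\delta$, $\varepsilon_L$ and the error. We also determine the trade-off when only one user may move. The two can differ polynomially (Section 5).

**Table 1: Optimal error in the unit square, up to constants, for $\varepsilon_S=1\le\varepsilon_L$ and $\delta=n^{-2}$**

| Model | Error |
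|---|---|
| Local, with privacy level 1 | $n^{-1/6}$ |
| One message | $n^{-1/6}\varepsilon_L^{-1/2}+n^{-1/3}(\ln n)^{1/6}$ |
| One message, single moves only | $n^{-1/6}\varepsilon_L^{-2/3}+n^{-1/3}(\ln n)^{1/6}$ |
| Central | $n^{-1/3}$ |

### 1.2 Background and Related Work

We take the privacy definition and the two adversaries from [4]. Alvim et al. [2] proposed estimating distributions under local metric privacy with earth mover's error, and compared mechanisms experimentally. Imola et al. [16] studied frequency estimation and shuffling for user-level metric privacy. Wang et al. [22] proved amplification bounds for metric-private randomizers. The amplification bounds in these two works deteriorate exponentially in the product of $\varepsilon_L$ and the diameter of the domain. Takagi and Liew [21] analyze shuffling beyond pure local DP.

Under standard DP, Boedihardjo et al. [8] and He et al. [15] established the central earth mover's rate $n^{-1/d}$, and Ghazi et al. [13] studied heat maps. Metric privacy is more demanding at short distances, so its rates are slower. We know of no earlier matching bounds for one-message histograms under metric privacy.

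Several of our tools come from earlier work. The decoys are the privacy blanket of Balle et al. [6], and amplification by subsampling goes back to [17]. Shvets [20] found that concentrating the signal on a random subset of the messages is also optimal in a different shuffled estimation problem. Our analyst uses Fourier smoothing as in Bobkov and Ledoux [7], and weighted moment matching as in Musco et al. [19].

Our lower bounds use the information-contraction method of [11, 1], with new bounds on the information in one message. For standard DP, Balcer and Cheu [5] showed that one message gives no amplification when $\delta=0$. Ghazi et al. [14] showed that one-message counting has mean squared error $\Omega(\log n)$ when $\delta$ is polynomially small. Theorem 4.1 is a counterpart of these two facts for our problem.

### 1.3 Plan of the Paper

Section 2 fixes the model. Section 3 presents the protocol and Section 4 the lower bounds. Section 5 combines them, Section 6 discusses communication, and Section 7 concludes. The proofs are in the appendices.

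## 2 Preliminaries and Definitions

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The same applies to the constants in $O$ and $\Theta$.

### 2.1 Metric Privacy

Each of $n$ users holds a location $x_i\in\mathcal D=[0,L]^d$. The distance between two datasets is $d_X(X,X')=\sum_i\|x_i-x_i'\|$, where $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Approximate Metric Privacy [4]).** A mechanism $M$ is *$(\varepsilon,\delta)$-$d_X$-private* if, for all datasets $X,X'$ and events $E$,
$$\mathbb P[M(X)\in E]\le e^{\varepsilon d_X(X,X')}\,\mathbb P[M(X')\in E]+\delta.$$
It is *$(\varepsilon,\delta)$-private for single moves* if this holds whenever $X$ and $X'$ differ in one user.

### 2.2 The Shuffle Model

A *one-message protocol* has three parts.

- **Local Randomizer.** Every user applies the same randomized map $R$, with private coins, and sends $R(x_i)$. The message space is arbitrary.
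- **Shuffler.** It outputs the $n$ messages in uniformly random order. We call this output $M(X)$.
- **Analyst.** It maps $M(X)$ to a probability measure $\hat\mu$ on $\mathcal D$.

The histogram of $X$ is $\mu_X=\frac1n\sum_i\delta_{x_i}$. The earth mover's distance is $W(\mu,\nu)=\sup_\phi\int\phi\,d(\mu-\nu)$, where $\phi$ ranges over 1-Lipschitz functions. The *error* of a protocol is $\sup_X\mathbb E\,W(\mu_X,\hat\mu)$.

### 2.3 Adversary Model

As in [4], users follow the protocol and the analyst is the adversary. If the shuffler is trusted, the adversary sees $M(X)$. If it is compromised, the adversary also sees who sent each message.

**Definition 2.** A protocol is *$(\varepsilon_S,\delta,\varepsilon_L)$-private* if $M$ is $(\varepsilon_S,\delta)$-$d_X$-private and $R$ is *locally $\varepsilon_L$-private*, meaning that
$$\mathbb P[R(x)\in E]\le e^{\varepsilon_L\|x-x'\|}\,\mathbb P[R(x')\in E]$$
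for all $x,x',E$. The value $\varepsilon_L=\infty$ imposes no local condition. The version *for single moves* weakens only the condition on $M$.

**Assumption 1.** We have $d\ge2$, $n\ge3$, $1/L\le\varepsilon_S\le\varepsilon_L\le\infty$, $0\le\delta\le n^{-2}$ and $n\ge(\varepsilon_SL)^d$. For the upper bounds with $d=2$, we also assume $n\ge(\varepsilon_SL)^2\ln^2n$.

**Table 2: Notation**

| Symbol | Value | Role |
|---|---|---|
| $\ell$ | $\ln(1/\delta)$, infinite if $\delta=0$ | |
| $r_c$ | $(L^d/(n\varepsilon_S))^{1/(d+1)}$ | Central error |
| $r_{\rm loc}(\varepsilon)$ | $(L^d/(n\varepsilon^{d+2}))^{1/(2d+2)}$ | Local error |
| $w_\delta$ | $\min\{1/\varepsilon_S,\ r_c\ell^{1/(d+1)}\}$ | Smallest useful noise radius |

Assumption 1 gives $r_c\le w_\delta\le1/\varepsilon_S\le L$. The following benchmark follows from standard arguments, included in Appendix C.

**Proposition 1.** *Under Assumption 1, the optimal error of an $(\varepsilon_S,\delta)$-$d_X$-private central mechanism is $\Theta(r_c)$. The same holds for single moves.*

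## 3 Histograms in the Shuffle Model

### 3.1 The Core Mechanism

Let $\beta$ be a probability measure on a message space. For each $x\in\mathcal D$, let $q(\cdot|x)$ be a probability density with respect to $\beta$. Suppose that
$$0<q(y|x)\le H,\qquad|\ln q(y|x)-\ln q(y|x')|\le\kappa\|x-x'\|.\tag1$$
Given $0<p\le1/2$, the randomizer $R(x)$ sends:

- with probability $p$, a *real* message drawn from $q(\cdot|x)$;
- with probability $p$, a *decoy* drawn from $\beta$;
- otherwise, the blank symbol $\bot$.

**Theorem 3.1.** *Assume (1). Let $0<\delta<1$ and $\lambda=\ln(3/\delta)$. Then $R$ is locally $\kappa$-private. Moreover:*

*(a) If $p\le1/10$ and $np\ge H\lambda$, then $M$ is $(13p\kappa,\delta)$-$d_X$-private.*

*(b) If $p=1/2$ and $n\ge16H\lambda$, then $M$ is $(6\kappa\sqrt{H\lambda/n},\delta)$-private for single moves.*

*Main idea.* Part (b) is a standard blanket argument [6]. Applying such an argument user by user would not give (a), because $\delta$ would grow exponentially with the distance. We instead split the users by their share of the total movement. For those with small shares, subsampling alone hides all but an $O(p)$ fraction of the movement. Those with large shares are few, so their real messages are covered by the decoys. The proof is in Appendix A.

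### 3.2 The Wave-Shuffle Mechanism

Rescale so that $L=\pi$, and view $\mathcal D$ inside the torus $(\mathbb R/2\pi\mathbb Z)^d$. The parameters are a radius $w\le L$ and a rate $p\le1/2$ with $13np\ge(L/w)^d$. The target resolution is
$$\rho=\Big(\frac{L^dw^{d+2}}{np}\Big)^{1/(2d+2)}\le2w.\tag2$$

Let $F=\lceil1/\rho\rceil$, $B=\lceil1/w\rceil$ and $K=\{k\in\mathbb Z^d:0<\|k\|_\infty\le F\}$. For $k\in K$, let $\omega(k)$ be a nearest point of $B\mathbb Z^d$. Put $\Omega=\{\omega(k):k\in K\}$ and
$$a_\omega=\frac1{2+4w\|\omega\|},\qquad\gamma_k=(1+4w^2\|k\|^2)^{-(d+1)/2}.$$
For a measure $\mu$, write $m_k(\mu)=\int e^{ik\cdot x}d\mu(x)$. *Wave-Shuffle$(w,p)$* runs as follows.

**Local Randomizer:** use the core mechanism with messages $y=(z,\omega,\theta,b)$. A real message is generated in three steps.

- Let $z=x+U$ modulo $2\pi$, where $U\in\mathbb R^d$ has density proportional to $e^{-\|u\|/(2w)}$.
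- Draw $\omega\in\Omega$ and $\theta\in\{0,\pi/2\}$ uniformly.
- Draw $b\in\{-1,1\}$ with mean $a_\omega\cos(\omega\cdot x-\theta)$, independently of $z$.

In a decoy, the four components are independent and uniform.

**Shuffler:** permute the messages and release them.

**Analyst:**

- For $k\in K$, set $T_k(\bot)=0$ and
$$T_k(y)=\begin{cases}e^{ik\cdot z}/\gamma_k&\text{if }\|k\|_\infty\le B,\\[4pt]\mathbf 1[\omega=\omega(k)]\,\dfrac{2|\Omega|\,b\,e^{i\theta}}{a_\omega}\cdot\dfrac{e^{i(k-\omega)\cdot z}}{\gamma_{k-\omega}}&\text{otherwise.}\end{cases}$$
- Compute $\hat m_k=\frac1{np}\sum_jT_k(y_j)$ from the received messages.
- Output a probability measure $\hat\mu$ on $\mathcal D$ that minimizes $\sum_{k\in K}\|k\|^{-2}|m_k(\hat\mu)-\hat m_k|^2$.

The noisy location mainly carries frequencies up to about $1/w$. Multiplying by the bit moves this band to the neighborhood of $\omega$, so different users cover different parts of the spectrum.

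### 3.3 Privacy and Utility of Wave-Shuffle

**Proposition 2.** *The real messages of Wave-Shuffle satisfy (1) with $\kappa=1/w$ and $H=C(L/w)^d$, for a constant $C\ge1$.*

**Theorem 3.2.** *Let $w\le L$, $p\le1/2$ and $13np\ge(L/w)^d$. If $d\ge3$, Wave-Shuffle$(w,p)$ has error at most $C\rho$. If $d=2$, its error is at most*
$$C\rho+CL\sqrt{\frac{\ln(2L/w)}{np}}.$$

The proofs are in Appendix B. Theorem 3.1(a) suggests the rate $p=\varepsilon_Sw/13$, for which $\rho=\Theta(\sqrt{r_cw})$. In the plane, we will remove the logarithmic term by letting each user choose at random between two radii.

## 4 Limits of One-Message Protocols

The first bound holds even if the shuffler is never compromised.

**Theorem 4.1.** *Under Assumption 1, every one-message protocol that is $(\varepsilon_S,\delta,\infty)$-private for single moves has error at least $c\sqrt{r_cw_\delta}$.*

The second bound comes from the interaction of the two guarantees. To explain it, take $L=1$. Let $G$ consist of the centers of the $N=r^{-d}$ dyadic cubes of side $r$. Define
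$$\bar P=\frac1N\sum_{x\in G}R(x),\qquad f(x,y)=\frac{dR(x)}{d\bar P}(y),$$
where $R(x)$ also denotes the law of the message. Thus $f(x,y)$ is the factor by which seeing $y$ raises the probability of $x$, starting from a uniform prior.

**Proposition 3.** *Suppose that Assumption 1 holds, $L=1$, $N\le n$, and $M$ is $(\varepsilon_S,\delta)$-$d_X$-private. If $x$ is uniform on $G$ and $Y\sim R(x)$, then for all $u>0$,*
$$\mathbb P[f(x,Y)>u]\le C\varepsilon_Su^{-1/d}.$$

Informally, a message can locate its sender within a radius $w$ only with probability $O(\varepsilon_Sw)$. This matches the sampling rate of Wave-Shuffle. Local privacy then limits how much these rare messages reveal about finer scales.

**Theorem 4.2.** *Under Assumption 1, every $(\varepsilon_S,\delta,\varepsilon_L)$-private one-message protocol has error at least $c\sqrt{r_c/\varepsilon_L}$.*

The proofs are in Appendix C.

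## 5 Compromised Shuffler

We can now state the main result.

**Theorem 5.1.** *Under Assumption 1, the optimal error of an $(\varepsilon_S,\delta,\varepsilon_L)$-private one-message protocol is*
$$\Theta\Big(\sqrt{r_c\cdot\max\{1/\varepsilon_L,\ w_\delta\}}\Big).$$

For $\varepsilon_L=\varepsilon_S$, or for $\delta=0$, this is $\Theta(r_{\rm loc}(\varepsilon_S))$. For $\varepsilon_L=\infty$ it is within a factor $O(\ell^{1/(2d+2)})$ of the central error. In between, the error scales as the square root of the radius that remains protected after a compromise.

**Theorem 5.2.** *Under Assumption 1, the optimal error of a one-message protocol that is $(\varepsilon_S,\delta,\varepsilon_L)$-private for single moves is*
$$\Theta\Big(\max\big\{r_{\rm loc}(\varepsilon_L),\ \sqrt{r_cw_\delta}\big\}\Big).$$

The proofs are in Appendix D.

*Privacy comparison.* For single moves, the two guarantees together cost no more than the more expensive one alone, up to constants. Under the full definition, they can cost polynomially more than either one. In the setting of Table 1, take $\varepsilon_L=n^{1/4}$. Each guarantee alone allows error $n^{-1/3}$, up to a logarithmic factor. Together they force error of order $n^{-7/24}$.

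## 6 Communication Cost

The adversary of [4] can observe message lengths, so blanks must be padded to the length of the other messages. A length of $O(\log n)$ bits suffices. Indeed, with $L=\pi$, the quantities $|\Omega|$, $F$, $B$, $1/a_\omega$ and $1/p$ are polynomially bounded in $n$. Rounding $z$ to $C\log n$ bits per coordinate therefore adds only $O(\rho)$ to the error bound. Rounding is post-processing, so it preserves both guarantees. The shuffler only needs to permute $n$ strings of equal length.

## 7 Conclusion and Future Work

Under Assumption 1, we determined the optimal error of one-message histograms for every choice of shuffle and local privacy levels. One message comes within a small power of $\ln(1/\delta)$ of a trusted curator. Keeping a stronger guarantee against a compromised shuffler has the cost given by Theorem 5.1.

We have not optimized the constants or evaluated the protocol on data. Our results leave open the case $d=1$, protocols with public coins, and the best trade-off with several messages.

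## A Metric Privacy of the Core Mechanism

**Proof of Theorem 3.1.** The law of $R(x)$ has mass $1-2p$ at $\bot$ and density $p(1+q(y|x))$ elsewhere. Local privacy follows from (1).

For (a) and (b), fix $X\ne X'$. It suffices to exhibit a view $V$, from which $M$ is obtained by post-processing, whose log-likelihood ratio is at most $\varepsilon d_X(X,X')$ with probability at least $1-\delta$ under $X$.

*Part (a).* Let $h_i=\|x_i-x_i'\|$ and $D=\sum_ih_i$. Call user $i$ *far* if $h_i>pD/\lambda$, and *near* otherwise. There are at most $\lambda/p$ far users.

The view $V$ contains the set $I$ of near users who sent real messages, together with their messages $(y_i)_{i\in I}$. It also contains all other non-blank messages $u_1,\dots,u_m$, in random order.

Let $x_i(t)=(1-t)x_i+tx_i'$. On the dataset $(x_i(t))_i$, the density of $V$ is
$$P_t(V)=\frac{p^{|I|+m}(1-2p)^{n-|I|-m}}{m!}\;Z(t)\prod_{i\in I}q(y_i|x_i(t)),$$
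where
$$Z(t)=\sum_\sigma\prod_{j=1}^m\Big(1+\mathbf 1[\sigma(j)\text{ is far}]\,q\big(u_j|x_{\sigma(j)}(t)\big)\Big)$$
and $\sigma$ ranges over injections from $[m]$ to $[n]\setminus I$.

Let $Z_j(t)$ be the same sum with the message $u_j$ deleted. Each injection of $[m]\setminus\{j\}$ has $n-|I|-m+1$ extensions, and each new factor is at least 1. Hence
$$Z\ge(n-|I|-m+1)Z_j.$$
The function $Z$ is Lipschitz in $t$. By (1) and the product rule, for almost every $t$,
$$|Z'(t)|\le\kappa\sum_{j=1}^m\ \sum_{i\text{ far}}h_i\,q(u_j|x_i(t))\,Z_j(t).$$
Define
$$\Phi(u)=\sum_{i\text{ far}}\frac{h_i}D\int_0^1q(u|x_i(t))\,dt,$$
so that $0\le\Phi\le H$ and $\int\Phi\,d\beta\le1$. Integrating $Z'/Z$ gives
$$\ln\frac{P_0(V)}{P_1(V)}\le\kappa\sum_{i\in I}h_i+\frac{\kappa D\sum_j\Phi(u_j)}{n-|I|-m+1}.\tag3$$

Consider any sum $S$ of independent variables in $[0,b]$. Since $\mathbb Ee^{S/b}\le e^{2\mathbb ES/b}$, we have $S\le2\mathbb ES+b\lambda$ except with probability $e^{-\lambda}$. We apply this to three sums over the users.

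- The terms of $\sum_{i\in I}h_i$ are at most $pD/\lambda$, and its mean is at most $pD$. So it is at most $3pD$.
- The terms of $\sum_j\Phi(u_j)$ are at most $H$. Decoys contribute at most $np$ to its mean, and real messages of far users at most $(\lambda/p)pH\le np$. So it is at most $5np$.
- The count $|I|+m$ has mean $2np$. As $H\ge1$, it is at most $4np+\lambda\le5np\le n/2$.

All three bounds hold with probability at least $1-\delta$. In that event (3) is at most $3p\kappa D+10p\kappa D$.

*Part (b).* Let user 1 move from $x$ to $x'$, with $h=\|x-x'\|$. Reveal which other users sent real messages, and what they sent. The remaining messages $u_1,\dots,u_m$ are $m-1$ decoys and the message of user 1. In random order, they have density $\frac1{2m}\sum_j(1+q(u_j|x))$.

Put $\Delta=q(\cdot|x)-q(\cdot|x')$. The log-likelihood ratio is at most $\big(\sum_j\Delta(u_j)\big)_+/m$. By (1), $|\Delta|\le\kappa h\max\{q(\cdot|x),q(\cdot|x')\}$. Therefore
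$$|\Delta|\le\kappa hH,\qquad\int\Delta\,d\beta=0,\qquad\int\Delta^2d\beta\le2H\kappa^2h^2.$$
Apply Bernstein's inequality to the decoys, and bound the term of user 1 by $\kappa hH$. Except with probability $e^{-\lambda}$,
$$\sum_j\Delta(u_j)\le2\kappa h\big(\sqrt{mH\lambda}+H\lambda\big).$$
By Hoeffding's inequality, $m\ge n/4$ except with probability $e^{-(n-1)/8}\le e^{-\lambda}$. The log-likelihood ratio is then at most
$$\kappa h\big(4\sqrt{H\lambda/n}+8H\lambda/n\big)\le6\kappa h\sqrt{H\lambda/n}.\qquad\square$$

## B Privacy and Utility of Wave-Shuffle

Here $L=\pi$.

**Proof of Proposition 2.** With respect to the uniform measure $\beta$,
$$q(y|x)=g(z-x)\big(1+b\,a_\omega\cos(\omega\cdot x-\theta)\big),$$
where $g$ is the periodized density of $U$, normalized to have average 1. The Fourier coefficients of $g$ are $\mathbb Ee^{ik\cdot U}=\gamma_k$. Hence $g\le\sum_k\gamma_k\le Cw^{-d}$, which gives the bound $H$.

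The function $\ln g$ is $1/(2w)$-Lipschitz, because $g$ is a sum of functions whose logarithms are. The logarithm of the second factor has Lipschitz constant at most $a_\omega\|\omega\|/(1-a_\omega)\le1/(2w)$. $\square$

**Proof of Theorem 3.2.** Write $\|v\|_K^2=\sum_{k\in K}\|k\|^{-2}|v_k|^2$. We first recall a smoothing inequality (cf. [7]). For probability measures $\mu,\nu$ on $\mathcal D$,
$$W(\mu,\nu)\le C/F+\|m(\mu)-m(\nu)\|_K.$$
To see this, extend a 1-Lipschitz function $\phi$ to the torus by reflection. Convolve it with a product of Jackson kernels of degree at most $F$. This product is a probability kernel with first moment $O(1/F)$. So the convolution changes $\phi$ by $O(1/F)$ and increases no Fourier coefficient in modulus. Parseval's identity for $\nabla\phi$ gives $\sum_k\|k\|^2|\hat\phi(k)|^2\le1$, and Cauchy–Schwarz yields the inequality.

The choice of $\hat\mu$ implies $\|m(\hat\mu)-m(\mu_X)\|_K\le2\|\hat m-m(\mu_X)\|_K$.

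For a real message, $\mathbb Ee^{ij\cdot z}=\gamma_je^{ij\cdot x}$ for $j\in\mathbb Z^d$, and $\mathbb E[be^{i\theta}\mid\omega]=\frac12a_\omega e^{i\omega\cdot x}$. Hence $\mathbb ET_k=e^{ik\cdot x}$. For a decoy, $\mathbb ET_k=0$. So $\hat m_k$ is unbiased, and
$$\mathbb E\,W(\mu_X,\hat\mu)\le C\rho+2\Big(\sum_{k\in K}\|k\|^{-2}\operatorname{Var}\hat m_k\Big)^{1/2}.\tag4$$

We have $\gamma_j\ge c$ for $\|j\|_\infty\le B$, and $1/a_{\omega(k)}\le Cw\|k\|$ for $\|k\|_\infty>B$. A message is non-blank with probability $2p$, and its $\omega$ is uniform. Therefore
$$\operatorname{Var}\hat m_k\le\frac C{np}\cdot\begin{cases}1&\text{if }\|k\|_\infty\le B,\\|\Omega|\,w^2\|k\|^2&\text{otherwise.}\end{cases}\tag5$$

Since $\rho\le2w\le2\pi$, we have $|K|\le C\rho^{-d}$ and $|\Omega|\le C(w/\rho)^d$. By (2), the frequencies above $B$ contribute at most
$$\frac{Cw^{d+2}}{np\,\rho^{2d}}\le C\rho^2$$
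to the sum in (4). For $d\ge3$, the other frequencies contribute at most $CB^{d-2}/(np)\le C\rho^2(\rho/w)^{2d}\le C\rho^2$. For $d=2$, they contribute at most $C\ln(2B)/(np)$. $\square$

## C Lower Bounds

Rescale so that $L=1$, and write $\varepsilon=\varepsilon_S\ge1$. We use the grid $G$ of Section 4, with spacing $r\le1/2$. An *edge* joins two grid points at distance $r$.

### C.1 Hard Datasets and the Central Model

Partition $G$ into $N/2$ edges $(a_j,b_j)$. Given signs $s_j\in\{-1,1\}$, place $n_j$ users at $a_j$ if $s_j=1$, and at $b_j$ otherwise. Define
$$\psi_j(x)=(r/2-\|x-a_j\|)_+-(r/2-\|x-b_j\|)_+.$$
Let $\hat s_j=1$ if $\int\psi_j\,d\hat\mu\ge0$, and $\hat s_j=-1$ otherwise. The bumps do not overlap, so every signed sum of the $\psi_j$ is 1-Lipschitz. Also $\int\psi_j\,d\mu_X=s_jrn_j/(2n)$. Consequently
$$W(\mu_X,\hat\mu)\ge\sum_j\Big|\int\psi_j\,d(\mu_X-\hat\mu)\Big|\ge\frac r2\sum_j\frac{n_j}n\mathbf 1[\hat s_j\ne s_j].\tag6$$

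**Proof of Proposition 1.** Choose a dyadic $r\in(r_c/4,r_c/2]$.

For the lower bound, fix counts $n_j\le2n/N+1$ with sum $n$, and draw the signs uniformly. Then $\varepsilon n_jr\le2\varepsilon nr^{d+1}+\varepsilon r\le1$. Flipping $s_j$ takes $n_j$ single moves, so the two output laws satisfy $P(E)\le eP'(E)+en\delta$. The two error probabilities for $s_j$ thus sum to at least $(1-e/3)/e>0$. By (6), the error is at least $cr$.

For the upper bound, consider the probability measures on $G$ whose masses are multiples of $1/N$. There are at most $4^N$ of them, and one is within $Cr$ of $\mu_X$. To find it, move each user to the nearest grid point and round the cumulative masses along a Hamiltonian path of $G$. The rounding moves mass at most $1/N$ across each of the $N-1$ edges of the path.

The exponential mechanism [18] selects $\nu$ from this family with probability proportional to $e^{-\varepsilon nW(\mu_X,\nu)/2}$. It is $(\varepsilon,0)$-$d_X$-private, since $nW(\mu_X,\nu)$ is 1-Lipschitz for $d_X$. Its error is $O(r+N/(n\varepsilon))=O(r_c)$. $\square$

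### C.2 Reduction to the Information in One Message

Write $f(x)=f(x,Y)$. Expectations of such quantities are over $Y\sim\bar P$, and $\langle\cdot\rangle$ denotes the average over $x\in G$. Then $\mathbb Ef(x)=1$, $\langle f\rangle=1$ and $0\le f\le N$. Define
$$\chi=\frac1N\sum_{\text{edges }\{a,b\}}\mathbb E\big(f(a)-f(b)\big)^2.$$
Let $c_0=1/\sqrt{32d}$. Given $w$, call a dyadic spacing $r$ *admissible* if
$$r\le c_0w,\qquad N\le n/32,\qquad2N/(\varepsilon r)^2\le n^{3/2}.$$

**Lemma C.1.** *Suppose that Assumption 1 holds, that $M$ is $(\varepsilon,\delta)$-private for single moves, and that $r_c\le w\le1/\varepsilon$. If $\chi\le C_0\varepsilon r^2w^{-d-1}$ for every admissible $r$, where $C_0$ depends only on $d$, then the error is at least $c\sqrt{r_cw}$.*

**Proof.** Fix $0<c_1\le c_0$ with $C_0c_1^{2d+2}\le1/16$. Let $r$ be the largest dyadic spacing with $r\le c_1\sqrt{r_cw}$. Since $r\ge c_1r_c/2$,
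$$\frac nN\ge\Big(\frac{c_1}2\Big)^d\Big(\frac n{\varepsilon^d}\Big)^{1/(d+1)},\qquad\frac N{(\varepsilon r)^2}\le\Big(\frac2{c_1}\Big)^{d+2}n^{4/3}.$$
Thus $r$ is admissible when $n/\varepsilon^d$ exceeds a constant. Otherwise $w\le1/\varepsilon=r_c(n/\varepsilon^d)^{1/(d+1)}\le Cr_c$, and Proposition 1 proves the claim.

Suppose that $r$ is admissible. Draw the signs uniformly, and assign each user independently to a uniformly random pair $(a_j,b_j)$. Given $s$, the messages $Y_1,\dots,Y_n$ are i.i.d., with density
$$1+\frac1N\sum_js_j\big(f(a_j)-f(b_j)\big)$$
with respect to $\bar P$. Averaged over $s$, the chi-square divergence of this law from $\bar P$ is at most $\chi/N$. Hence the mutual information satisfies
$$I(s;Y_1,\dots,Y_n)\le nI(s;Y_1)\le n\chi/N.$$

Let $e_j=\mathbb P[\hat s_j\ne s_j]$, and let $\bar e$ be the average of the $e_j$. Pinsker's inequality gives $I(s_j;Y_1,\dots,Y_n)\ge2(1/2-e_j)^2$. The signs are independent, so these informations sum to at most $I(s;Y_1,\dots,Y_n)$. By convexity,
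$$(1/2-\bar e)^2\le\frac{n\chi}{N^2}\le\frac{C_0r^{2d+2}}{(r_cw)^{d+1}}\le\frac1{16}.$$
So $\bar e\ge1/4$. Finally, $\mathbb E\sum_j|n_j/n-2/N|\le\sqrt{N/(2n)}\le1/8$. By (6), the error is at least $\frac r2\big(\frac14-\frac18\big)$. $\square$

### C.3 Proof of Theorem 4.1

Take $w=w_\delta$ and an admissible $r$.

*Step 1: one edge.* For an ordered edge $(a,b)$, define
$$m=e^{\varepsilon r}-1\in[\varepsilon r,2\varepsilon r],\qquad Z=f(a)-e^{\varepsilon r}f(b),\qquad v=\mathbb EZ_+^2.$$
Note that $\mathbb EZ=-m$. We claim that
$$v\le32nm^2/\ell.\tag7$$

Place users $2,\dots,n$ independently and uniformly on $G$. If user 1 is at $a$, the shuffled messages have density $\frac1n\sum_if(a,Y_i)$ with respect to $\bar P^{\otimes n}$, and similarly for $b$. The privacy inequality is preserved when we average over the other users. Apply it to the event $\sum_iZ_i>0$, where the $Z_i$ are the copies of $Z$ given by the $Y_i$. This yields $\mathbb E(\sum_iZ_i)_+\le n\delta$. As $Z\le N$,
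$$\mathbb E\Big(\sum_iZ_i\Big)_+^2\le n^2N\delta.$$

We may assume $v>0$. Set $\alpha=2m/v$, $\xi=\alpha\sqrt v$ and
$$\Lambda=\frac{1+\alpha Z_+}{1+\alpha\mathbb EZ_+}.$$
Then $\mathbb E\Lambda=1$, $\mathbb E\Lambda^2\le1+\xi^2$, and $\mathbb E[\Lambda Z]=m/(1+\alpha\mathbb EZ_+)\ge m/(1+\xi)$. By Cauchy–Schwarz,
$$\frac{nm}{1+\xi}\le\mathbb E\Big[\Big(\sum_iZ_i\Big)_+\prod_i\Lambda_i\Big]\le n\sqrt{N\delta}\,(1+\xi^2)^{n/2}.$$
Squaring and using $(1+\xi)^2\le2(1+\xi^2)$ gives $m^2\le2N\delta e^{2n\xi^2}$. This is impossible for $\delta=0$, so in that case $v=0$. For $\delta>0$, admissibility gives $2N/m^2\le n^{3/2}\le\delta^{-3/4}$. Hence $8nm^2/v=2n\xi^2\ge\ell/4$, which is (7).

*Step 2: all edges.* We have $(f(a)-f(b))_+\le Z_++mf(b)$. Square this, sum over both orientations of every edge, and use (7):
$$\chi\le Cn\varepsilon^2r^2/\ell+16d\,\varepsilon^2r^2\,\mathbb E\langle f^2\rangle.\tag8$$

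Let $\tau\ge r$ be the largest dyadic length with $\tau\le c_0/\varepsilon$. Let $f_\tau(x)$ be the average of $f$ over the grid points in the dyadic cube of side $\tau$ that contains $x$. Then $f_\tau\le\tau^{-d}$ and $\langle f_\tau\rangle=1$.

The Laplacian of a grid with $k$ points per side has spectral gap $4\sin^2(\pi/2k)\ge k^{-2}$. Applying this inside each cube gives
$$\mathbb E\langle f^2\rangle=\mathbb E\langle(f-f_\tau)^2\rangle+\mathbb E\langle f_\tau^2\rangle\le(\tau/r)^2\chi+\tau^{-d}.$$
Substitute this into (8). Since $16d\varepsilon^2\tau^2\le1/2$ and $\chi$ is finite,
$$\chi\le Cr^2\big(n\varepsilon^2/\ell+\varepsilon^{d+2}\big)\le C\varepsilon r^2w_\delta^{-d-1}.$$
Lemma C.1 completes the proof. $\square$

### C.4 Proof of Proposition 3

Let $x,x'\in G$ be at distance $h$, and put $g=\sqrt f$. Compare the dataset in which all users are at $x$ with the one in which all are at $x'$. The outputs have laws $P=R(x)^{\otimes n}$ and $P'=R(x')^{\otimes n}$. By Definition 1,
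$$1-\delta\le\int\min\{dP,\ e^{\varepsilon nh}dP'\}\le e^{\varepsilon nh/2}\big(\mathbb E[g(x)g(x')]\big)^n.$$
Using $1-t\le-\ln t$, we obtain
$$\mathbb E\big(g(x)-g(x')\big)^2\le\varepsilon h+4\delta/n\le2\varepsilon h\tag9$$
for $x\ne x'$, because $h\ge r\ge1/n$.

The probability in the proposition equals $\mathbb E\langle f\,\mathbf 1[f>u]\rangle$. The bound is immediate for $u<4$, since $\varepsilon\ge1$, and for $u\ge N$, since $f\le N$. Otherwise, let $\tau$ be the smallest dyadic length with $4\tau^{-d}\le u$. Then $r<\tau\le1$ and $\tau\le Cu^{-1/d}$.

Let $g_\tau$ be the average of $g$ over dyadic cubes of side $\tau$. By Jensen's inequality, $g_\tau^2\le\tau^{-d}\le u/4$. Wherever $f>u$, we therefore have $g>2g_\tau$, and so $f\le4(g-g_\tau)^2$. Jensen's inequality and (9) now give
$$\mathbb E\langle f\,\mathbf 1[f>u]\rangle\le4\,\mathbb E\langle(g-g_\tau)^2\rangle\le8\sqrt d\,\varepsilon\tau\le C\varepsilon u^{-1/d}.\qquad\square$$

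### C.5 Proof of Theorem 4.2

Let $w=1/\varepsilon_L$. If $w<r_c$, Proposition 1 suffices. Otherwise take an admissible $r$. Local privacy implies that, almost surely, $f(x)\le e^{\|x-x'\|/w}f(x')$ for all $x,x'\in G$.

This has two consequences. First, averaging over a dyadic cube with side in $(w/2,w]$ and using $\langle f\rangle=1$ gives $f\le Cw^{-d}$. Second, $|f(a)-f(b)|\le2(r/w)f(a)$ on every edge, so $\chi\le C(r/w)^2\,\mathbb E\langle f^2\rangle$.

By Proposition 3 and $d\ge2$,
$$\mathbb E\langle f^2\rangle=\int_0^{Cw^{-d}}\mathbb E\langle f\,\mathbf 1[f>u]\rangle\,du\le C\varepsilon w^{1-d}.$$
Thus $\chi\le C\varepsilon r^2w^{-d-1}$, and Lemma C.1 applies. $\square$

## D Optimal Trade-offs

Write $\varepsilon=\varepsilon_S$ and take $L=\pi$. We use the fact that a locally $\varepsilon$-private randomizer makes $M$ $(\varepsilon,0)$-$d_X$-private, by independence and post-processing.

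**Proof of Theorem 5.1.** The lower bound combines Theorems 4.1 and 4.2. For the upper bound, let $C_1\ge1$ be a large constant and set
$$w=\min\big\{1/\varepsilon,\ C_1\max\{1/\varepsilon_L,w_\delta\}\big\},\qquad p=\varepsilon w/13.$$
Then $w\ge1/\varepsilon_L$, which gives local privacy. Also $w\ge r_c$, which gives $13np\ge(L/w)^d$.

If $w=1/\varepsilon$, shuffle privacy follows from local privacy. Otherwise $\delta>0$ and $w\ge C_1r_c\ell^{1/(d+1)}$. By Proposition 2, $np/H=c(w/r_c)^{d+1}$. For $C_1$ large enough we thus have
$$np\ge8H\ln(9/\delta),\tag{10}$$
and Theorem 3.1(a) gives shuffle privacy. For $d\ge3$, Theorem 3.2 gives error $O(\sqrt{r_cw})$, as required.

*The plane.* Here Assumption 1 says that $r_c\ln^{2/3}n\le1/\varepsilon$. Together with $\ell\ge\ln n$, this gives $w\ge w_\delta\ge r_c\ln^{1/3}n$. Put
$$w'=\max\{w,\ r_c\ln^{2/3}n\}\le1/\varepsilon,\qquad p'=\varepsilon w'/13.$$
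Each user tosses a fair coin to choose between Wave-Shuffle$(w,p)$ and Wave-Shuffle$(w',p')$, and includes the outcome in the message. Local privacy is preserved. If $w=1/\varepsilon$, shuffle privacy again follows from it.

Otherwise (10) holds for both radii. Reveal the coins, which are independent of the data. Both groups have at least $n/4$ users, except with probability $2e^{-n/8}\le\delta/3$. Given such coins, the views of the two groups are independent, and the proof of Theorem 3.1(a) applies to each with $\delta/3$. Their log-likelihood ratios add, as do their contributions to $d_X$. So the protocol is $(\varepsilon,\delta)$-$d_X$-private.

The analyst estimates the frequencies with $\|k\|_\infty\le B'=\lceil1/w'\rceil$ from the second group, and the others from the first. The normalizations become $np'/2$ and $np/2$. The estimates remain unbiased, and (5) changes only by a constant factor. The sum in (4) is at most
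$$C\Big(\frac{r_c^3}{w'}\ln(2B')+\frac{r_c^3}w\ln\frac B{B'}+r_cw\Big).$$
Since $\ln(2B')\le C\ln n$, the first term is at most $Cr_c^2\ln^{1/3}n\le Cr_cw$. For the second, $B/B'\le Cw'/w\le C\ln^{1/3}n\le Cw/r_c$, so it is at most $Cr_c^2$. The error is therefore $O(\sqrt{r_cw})$. $\square$

**Proof of Theorem 5.2.** *Lower bound.* Theorem 4.1 gives the term $\sqrt{r_cw_\delta}$. If $n<(\varepsilon_LL)^d$, then $r_{\rm loc}(\varepsilon_L)\le Ln^{-1/d}\le r_c$, and nothing more is needed. Otherwise, the protocol is $(\varepsilon_L,0,\varepsilon_L)$-private. Theorem 4.1, applied with $\varepsilon_L$ in place of $\varepsilon_S$ and with $\delta=0$, gives error at least $c\,r_{\rm loc}(\varepsilon_L)$.

*Upper bound.* Run Wave-Shuffle$(w,1/2)$ with
$$w=\max\Big\{\frac1{\varepsilon_L},\ \min\Big\{\frac1\varepsilon,\ C_1\Big(\frac{L^d\ell}{n\varepsilon^2}\Big)^{1/(d+2)}\Big\}\Big\}.$$
Local privacy holds because $w\ge1/\varepsilon_L$. If $w=1/\varepsilon$, shuffle privacy follows from it. Otherwise, for large $C_1$, we have $6\sqrt{H\lambda/n}\le\varepsilon w\le1$. Then $n\ge16H\lambda$, and Theorem 3.1(b) gives privacy for single moves.

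In both cases $n\ge(L/w)^d$, so Theorem 3.2 applies. By (2),
$$\rho=O\big(\max\{r_{\rm loc}(\varepsilon_L),\ \sqrt{r_cw_\delta}\}\big).$$
For $d=2$, the square of the additional term is at most
$$CL^2\frac{\ln n}n=C\varepsilon r_c^3\ln n\le Cr_c^2\ln^{1/3}n\le Cr_cw_\delta.\qquad\square$$
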